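# Chaitin's Omega and the Phase Transitions of Two-Dimensional Spin Models

Claude

*Autonomous unpublished manuscript*

## Abstract

As the inverse temperature decreases to $\ln 2$, the partition function of a universal Turing machine tends to Chaitin's $\Omega$ more slowly than any computable function. We show that this singularity occurs in a translation-invariant classical spin model on the square lattice, with finitely many spin states, nearest-neighbor interactions and finite integer energies. The energy density of the model tends to $\Omega$, and its distance from $\Omega$ agrees with that of the partition function up to bounded factors. No finite-range model with finitely many states and computable couplings has a stronger singularity at a computable temperature.

The latent heats of these planar models are exactly the positive upper semicomputable numbers. We also construct continuous transitions whose energy exponent is any limit-computable number in $(0,1)$, and one with a super-logarithmic singularity. The proofs use an exact renormalization group whose relevant eigenvalue is set, at each scale, by a computation that the spins carry out.

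**Keywords:** Chaitin's Omega, Phase Transition, Latent Heat, Critical Exponent, Wang Tiles, Renormalization Group

## 1. Introduction

Chaitin's halting probability [2] is the value at $\beta_c=\ln 2$ of the partition function

$$Z_U(\beta)=\sum_{p:\ U(p)\text{ halts}}e^{-\beta|p|},\qquad \Omega_U=Z_U(\beta_c).$$

Here $U$ is a universal prefix-free machine: it simulates any other prefix-free machine after reading a suitable prefix. Schmidhuber [1] studied the singular part

$$D(\epsilon)=\Omega_U-Z_U(\beta_c+\epsilon)$$

and found that it vanishes more slowly than any computable function. He modeled it by a "counting machine", whose singularity is $2^{-\mathrm{slog}_2(1/\epsilon)}$. Up to a bounded error, $\mathrm{slog}_2x$ is the number $\log^*x$ of binary logarithms needed to bring $x$ down to 1. He then conjectured that the critical computation histories are described by a two-dimensional field theory.

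Program length is a nonlocal and uncomputable energy, so a prior question is whether any local two-dimensional system can have such a singularity. We show that one can. The free energy of a local model is Lipschitz, so the singularity has to appear in its derivative, the energy density.

A *computable model* is a translation-invariant Hamiltonian on some $\mathbb Z^d$ with finitely many spin states, finite range, and finite computable couplings. A *planar model* is a computable model on $\mathbb Z^2$ with only on-site and nearest-neighbor terms, all integer valued. Let $P(\beta)$ be the pressure, that is, the limit of $\ln Z$ per site. The energy density is $u=-P'$, and the latent heat at $\beta$ is $u(\beta-)-u(\beta+)$. We write $\asymp$ for equality up to bounded positive factors as $\epsilon\downarrow0$.

**Theorem 1.** *For every universal prefix-free machine $U$, there is a planar model with a first-order transition at $\beta_c=\ln2$ such that*

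$$u(\beta_c+)=\Omega_U,\qquad \Omega_U-u(\beta_c+\epsilon)\asymp\Omega_U-Z_U(\beta_c+\epsilon).$$

*Conversely, every computable model satisfies $u(\beta+)-u(\beta+\epsilon)=O(D(\epsilon))$ at every computable $\beta$.*

A real number is *upper semicomputable* if it is the limit of a decreasing computable sequence of rationals. It is *limit-computable* if it is the limit of any computable sequence of rationals.

**Theorem 2.** *For $\ell>0$, the following are equivalent:*

1. *$\ell$ is a latent heat of a computable model.*
2. *$\ell$ is the latent heat of a planar model at $\beta_c=\ln 2$.*
3. *$\ell$ is upper semicomputable.*

**Theorem 3.** *(a) For every limit-computable $\alpha\in(0,1)$, for instance $\alpha=\Omega_U$, there is a planar model with no latent heat at $\beta_c=\ln2$ and*

$$|u(\beta_c\pm\epsilon)-u(\beta_c)|=\epsilon^{1-\alpha+o(1)}.$$

*No other $\alpha\in(0,1)$ occurs in this way in a computable model at a computable temperature.*

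*(b) There is a planar model with no latent heat at $\beta_c=\ln 2$ and*

$$|u(\beta_c\pm\epsilon)-u(\beta_c)|\asymp2^{-\mathrm{slog}_2(1/\epsilon)}.$$

In all the models we construct, the transition is isolated: $P$ is real analytic in a punctured neighborhood of $\beta_c$. The dimension is optimal, since one-dimensional computable models have analytic pressure. The number of spin states is very large, and we make no claim about a continuum limit.

Section 3 proves the restrictions stated in the theorems. Sections 4 to 6 build and solve a family of planar models, with the construction of the tiles deferred to appendix A. Sections 7 and 8 choose the parameters.

## 2. Relation to Previous Work

The partition function $Z_U$ was introduced by Tadaki [3], and its thermodynamics was developed by Calude and Stay [4] and by Baez and Stay [5]. These ensembles have no spatial locality.

The uncomputability results for local models that are closest to ours concern hard constraints or zero temperature. Hochman and Meyerovitch [6] proved that the entropies of two-dimensional shifts of finite type are exactly the nonnegative upper semicomputable numbers. With finite energies the pressure becomes computable, and Theorem 2 shows that their class of numbers reappears as its jumps in slope. Undecidable properties of ground states were found in [7, 8]. Purcell, Li and Cubitt [9] constructed a quantum ground-state transition located at the coupling $\Omega$, and asked how uncomputable numbers might emerge in other physical settings. Gayral, Sablik and Taati [10] characterized the zero-temperature accumulation sets of uniformly chaotic finite-range models. In our setting, arbitrarily long computations must survive at one fixed positive temperature.

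Kucherenko and Quas [11] realize very general pressure functions, using potentials of infinite range. Baxter's eight-vertex model [12] has continuously varying exponents, but they are computable functions of the couplings.

Our proof borrows several ideas. Self-simulation as a defense against noise is due to Gács [13]. The self-simulating tiles, and the use of overlapping windows to repair holes, come from Durand, Romashchenko and Shen [14]. We hide the computation from thermal defects by the secret sharing of Ishai, Sahai and Wagner [15], in a form close to Coron's masked tables [16]. The renormalization step follows the polymer method of Brydges and Yau [17] and resembles level reduction in fault-tolerant computation [18]. The resulting free energy is reminiscent of Fisher's droplet model [19].

## 3. The Strongest Possible Singularity

For a computable model, $P$ is a computable convex function, because a box of side $n$ approximates it with an explicit error $O(\beta/n)$. The latent heat is

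$$\ell(\beta)=\inf_n\ n\,[P(\beta+1/n)+P(\beta-1/n)-2P(\beta)].$$

For rational $c>0$, the set where $\ell\ge c$ is effectively closed, and it is discrete by convexity. Its points are therefore computable. So every positive latent heat is upper semicomputable, which is $1\Rightarrow3$ in Theorem 2.

If $\beta$ is computable and $\ell(\beta)=0$, difference quotients from the two sides compute $u(\beta)$. If the exponent $\alpha$ exists there, then

$$P(\beta+\epsilon)-P(\beta)+\epsilon u(\beta)=\epsilon^{2-\alpha+o(1)}.$$

Taking $\epsilon=2^{-j}$ shows that $\alpha$ is limit-computable.

The next lemma is a variant of known facts about convergence to $\Omega$ (compare [20, Theorem 3]). We write $\Omega=\Omega_U$.

**Lemma 4.** *Let $\alpha_n\uparrow\alpha_\infty<\infty$ be a computable sequence of reals. Then $\alpha_\infty-\alpha_n=O(D(1/n))$. If $\alpha_\infty=\Omega$, then $\Omega-\alpha_n\asymp D(1/n)$.*

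*Proof.* For the first claim, rescale so that $\alpha_\infty-\alpha_1\le1/4$. Compute integers $j_n\ge0$ with

$$0\le j_n2^{-n-3}-(\alpha_{n+1}-\alpha_n)\le2^{-n-2}.$$

By the Kraft–Chaitin theorem [2], some prefix-free machine has $j_n$ halting programs of length $n+3$ for every $n$. Since $U$ simulates it, the halting programs of $U$ of length at least $n$ have total weight at least a constant times $\alpha_\infty-\alpha_n$. Each contributes at least half of its weight $2^{-|p|}$ to $D(1/n)$.

For the second claim we use the Kučera–Slaman lemma [21], as stated in [22, Lemma 1.6]: if $x_n\uparrow x$ and $y_n\uparrow\Omega$ are computable sequences of rationals, then $x-x_n=O(\Omega-y_n)$. Choose $x_n\le Z_U(\beta_c+1/n)$ with $x_n\uparrow\Omega$. Choose $\alpha_n\le y_n<\Omega$, which is possible because $\Omega$ is not computable. Then $D(1/n)\le\Omega-x_n=O(\Omega-\alpha_n)$. ∎

Fix a computable $\beta$, and let $\bar u(\epsilon)=[P(\beta)-P(\beta+\epsilon)]/\epsilon$ be the mean of $u$ over $[\beta,\beta+\epsilon]$. Since $u$ decreases,

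$$u(\beta+)-\bar u(\epsilon)\ \le\ u(\beta+)-u(\beta+\epsilon)\ \le\ 2\,[u(\beta+)-\bar u(2\epsilon)].$$

Apply Lemma 4 to $\alpha_n=\bar u(1/n)$, and use $D(\epsilon)\le D(2\epsilon)\le2D(\epsilon)$. This proves the converse in Theorem 1. It also proves that

$$u(\beta+)=\Omega\quad\Longrightarrow\quad\Omega-u(\beta+\epsilon)\asymp D(\epsilon).\tag{1}$$

## 4. The Tiling Machine

A *tile* is a square with four colored sides and a spin $s=\pm1$. In a *tiling*, adjacent sides have equal colors. We need a sequence of tile sets, each of which simulates the next.

Put $R=10^4$. Let $n_0$ be a large power of two, and let

$$n_k=n_0\,2^{\lfloor k/10\rfloor},\qquad N_k=4Rn_k .$$

The input to the construction is an algorithm that computes integers $l_k$ from $(n_0,k)$ in time polynomial in $\log n_k$. For large $n_0$ they must satisfy

$$n_k\le l_k\le(n_k-2)^2.\tag{2}$$

Define

$$\lambda_k=16R^2l_k,\quad q_k=\frac{\lambda_k}{N_k^2},\quad L_k=\prod_{j<k}N_j,\quad\Lambda_k=\prod_{j<k}\lambda_j,\quad m_k=\frac{\Lambda_k}{L_k^2}.$$

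We drop the index $k$ when it is fixed.

**Proposition 5.** *For all $n_0$ above an effective bound, one can effectively construct nonempty tile sets $\tau_k$, with $|\tau_k|=O(N_k^2)$, that have the following structure and properties (T1) to (T4).*

Each tile has an *address* in $\mathbb Z_N^2$, which advances by a unit vector between matching neighbors. A *block* is a tiling of an $N\times N$ square whose lower left address is $(0,0)$. The *core* is a set of $\lambda$ addresses that avoids a frame of width $4R$ along the boundary of the block. The spin of a core tile is determined by its colors. At every other address the spin is *free*: both values occur with the same colors. A *coloring* is a tiling with its free spins forgotten.

**(T1) Simulation.** All core tiles of a block have the same spin $s$. Each color of $\tau_{k+1}$ has $M$ encodings as a string of colors along a block side, and different colors have different encodings. The sides of a block encode four colors that form, with $s$, a tile of $\tau_{k+1}$. Conversely, each tile of $\tau_{k+1}$, with any encodings of its sides, comes from exactly $M'$ colorings of a block. The number $\kappa=M^2M'$ satisfies $1\le\kappa\le e^{O(N^2)}$.

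**(T2) Symmetry.** There is an involution of the colors which, together with $s\mapsto-s$, preserves $\tau_k$. We call it the *flip*. It preserves addresses, and on blocks it induces the flip of $\tau_{k+1}$.

For the last two properties, let $\Gamma$ be a finite union of block squares. Let $Q\subset\Gamma$ be a rectangle of at most $502\times502$ sites, at distance at least $R$ from $\partial\Gamma$.

**(T3) Repair.** Every correctly addressed coloring of $\Gamma\setminus Q$ extends uniquely to $\Gamma$.

**(T4) Concealment.** Fix a $\tau_{k+1}$-tiling of $\Gamma$, and choose uniformly among the colorings that encode it. The distribution of the colors on $\partial Q$ depends only on the addresses of $Q$ and, if $Q$ lies in one block, on the spin of that block.

The proof is in appendix A. By (T3), a small defect cannot alter the simulated tiling. By (T4), it cannot favor one simulated tiling over another, except through the spin. A magnetic field will therefore be the only relevant coupling, and one change of scale will multiply it by about $\lambda_k$.

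## 5. Exact Renormalization

We work on a torus whose side $T$ is a large multiple of $L_{k+1}$, and measure distances in the maximum norm.

A *packing of level $k$* is a collection of closed $L_k\times L_k$ squares with integer corners, each carrying a tile of $\tau_k$. Two squares may meet only in a common corner, or in a common side with equal colors. Squares that do not meet need not be aligned.

A *hole* $\gamma$ is a connected component of the closure of the uncovered set, together with the colored tile sides that bound it. Its size $|\gamma|$ is the least number of axis-parallel $L_k\times L_k$ squares that cover it. It is *small* if $|\gamma|\le500$.

Given complex tile weights $a_\pm$ and a translation-invariant complex function $w$ on holes, put

$$Z=\sum_{\text{packings}}\ \prod_{\text{tiles}}a_s\prod_{\text{holes}}w(\gamma).\tag{3}$$

With $b=\max|a_\pm|$, define

$$A_k=\exp\big((3/2)^kN_0^4\big),\qquad\eta_k=A_k^{-299},\qquad \|w\|_k=\frac1{T^2}\sum_\gamma|w(\gamma)|\,b^{-\mathrm{area}(\gamma)/L_k^2}A_k^{|\gamma|}.$$

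Note that $A_k\ge e^{N_k^4}$. Without holes, (T1) would give a block of spin $s$ the weight

$$a^0_s=\kappa\,a_s^{\lambda}(a_++a_-)^{N^2-\lambda}.\tag{4}$$

**Lemma 6.** *There is a computable polynomial map $(a,w)\mapsto(a',w')$ from weights of level $k$ to weights of level $k+1$ that preserves $Z$ and commutes with the flip. Suppose $n_0$ exceeds an absolute constant and*

$$|a_++a_-|\ge b/10>0,\qquad\|w\|_k\le A_k^{-300}.$$

*Then*

$$|a'_s-a^0_s|\le\eta_k\max|a^0_\pm|,\qquad\|w'\|_{k+1}\le A_{k+1}^{-300}.$$

*Proof.* Write $L=L_k$, $L'=NL$ and $A=A_k$. Let $\gamma^+$ and $\gamma^{++}$ be the closed neighborhoods of $\gamma$ of radii $L'$ and $2L'$.

*Step 1: Blocking.* The position and address of a tile determine a grid of $L'\times L'$ block squares. This grid is locally constant on the complement of the holes. Hence, if the block square of a tile meets no hole, that square is tiled as a block.

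*Promote* the blocks that meet none of the sets $\gamma^+$. By (T1), they form a packing of level $k+1$. In each of its holes $\Gamma$, the old tiles and holes satisfy three conditions:

- The colors along $\partial\Gamma$ encode the boundary colors of $\Gamma$.
- For every old hole $\gamma\subset\Gamma$, the set $\gamma^+$ lies in the interior of $\Gamma$.
- The block square of every old tile in $\Gamma$ meets $\gamma^+$ for some old hole $\gamma\subset\Gamma$.

To check the third, walk from the tile within its block square until first reaching some $\gamma^+$. All tiles on the way have the same block square, so none is promoted, and the path stays in $\Gamma$.

Conversely, arrangements satisfying these conditions can be inserted independently in the new holes, and the promoted blocks are then the prescribed ones.

Now sum over the interiors of promoted blocks and the encodings of their common sides. The number of common sides is twice the number of blocks, minus half the number of sides facing holes. We obtain (3) at level $k+1$ with tile weights $a^0_s$. A hole with $p$ sides has weight $M^{-p/2}$ times the total weight of its arrangements.

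*Step 2: A lone small hole.* Suppose $\Gamma$ contains just one old hole $\gamma$, and $\gamma$ is small. No other old hole meets $\gamma^{++}$. Removing the bounding box of $\gamma$ from $\gamma^{++}$ leaves a connected set, so the surrounding tiles define a single grid. Thus $\Gamma$ is the union of the block squares of this grid that meet $\gamma^+$.

Let $Q$ be the rectangle formed by the $L\times L$ grid squares that meet the bounding box. Suppose it has $i$ core addresses and $j$ other addresses. The arrangements inside $Q$, including the factor $w(\gamma)$, sum to a function $G$ of the colors on $\partial Q$.

Say that $\gamma$ is *anchored* in the block that contains its lexicographically first unit square, and let $s_0$ be the spin of that block. By (T3), summing over colorings of $\Gamma\setminus Q$ is the same as summing over colorings of $\Gamma$. By (T4), the mean of $G$ over the colorings that encode a given $\tau_{k+1}$-tiling is a function $\bar G(s_0)$. Summing also over the free spins outside $Q$, we find that $\gamma$ and this grid contribute

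$$\sum_{\tau_{k+1}\text{-tilings of }\Gamma}c_\gamma(s_0)\prod_{\text{other blocks}}a^0_s\tag{5}$$

to the weight of $\Gamma$. The tilings in (5) have the prescribed boundary colors, and

$$c_\gamma(s)=\kappa\,a_s^{\lambda-i}(a_++a_-)^{N^2-\lambda-j}\,\bar G(s).$$

Both exponents are nonnegative.

*Step 3: Counterterms.* Define

$$a'_s=a^0_s+\sum_\gamma c_\gamma(s),$$

where the sum runs over all small holes anchored in a fixed block square. By translation invariance, it does not depend on the square.

At each promoted block, expand $a_s^0=a'_s-\sum_\gamma c_\gamma(s)$. Interpret the term $-c_\gamma(s)$ as a *ghost* at $\gamma$. Then remove from the packing every block that meets $\gamma^+$ for some ghost $\gamma$.

Define $w'(\Gamma)$, for each resulting hole, as the total weight of its possible contents. These consist of holes from Step 1, removed blocks, and ghosts. The neighborhood $\gamma^+$ of a ghost lies inside a single resulting hole, together with all blocks that meet it. So the contents of different holes are again independent, and $Z$ is preserved. All these operations are polynomial and commute with the flip.

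A lone ghost $\gamma$ produces the same region $\Gamma$ as the lone hole $\gamma$ with the same grid. Its contribution is the negative of (5), with $a'$ in place of $a^0$.

*Step 4: Estimates.* The construction commutes with multiplying every weight by a constant raised to the corresponding area, so we may assume $b=1$.

At most one tile has its lower left corner in a given half-open $L\times L$ square. This leaves $1+L^2|\tau_k|$ possibilities for that square. Since $\log L=O(\log^2N)$, there are $e^{O(N^3)}$ arrangements of old and new tiles per $L'\times L'$ square. In particular, $|c_\gamma|\le e^{O(N^3)}|w(\gamma)|$. Also

$$10^{-N^2}\le\max|a^0_\pm|\le e^{O(N^2)}.$$

The implied constants are absolute, so each factor $e^{O(N^3)}$ below is at most $A^{1/2}$ for large $n_0$. The bound on $a'-a^0$ follows.

Call old holes and ghosts *defects*. Cover a defect by $|\gamma|$ squares, walk around a spanning tree of their intersection graph, and cut the walk into pieces of $N$ squares. Each piece fits in a square of side $L'$. Hence $\gamma^{++}$ is covered by at most

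$$\sigma(\gamma)=25\,(1+2|\gamma|/N)$$

such squares. Suppose a new hole $\Gamma$ contains the defects $\gamma_1,\dots,\gamma_m$. Then the sets $\gamma_i^{++}$ cover $\Gamma$ and have a connected intersection graph, and $|\Gamma|\le\sum\sigma_i$.

We bound the sum over defects by summing over spanning trees of this graph. An edge $ij$ allows at most $(2L'+1)^2\sigma_i\sigma_j$ relative translations. For $m\ge2$, Cayley's formula gives

$$\frac1{m!}\sum_{\text{trees}}\prod_i\sigma_i^{\deg i}=\frac1{m!}\Big(\prod_i\sigma_i\Big)\Big(\sum_i\sigma_i\Big)^{m-2}\le\prod_ie^{2\sigma_i}.$$

Include also the number and weights of the tile arrangements, the normalization by $\max|a'_\pm|$, and the factor $A_{k+1}^{|\Gamma|}$. Each defect then enters the bound for $\|w'\|_{k+1}$ with weight at most

$$|w(\gamma)|\,\big(e^{O(N^3)}A^{3/2}\big)^{\sigma(\gamma)}\le|w(\gamma)|\,A^{50+|\gamma|/2}.$$

Summed over both kinds of defect, this is at most $2A^{-250}$ per unit area. There are three cases:

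- Contents with at least two defects contribute at most $\sum_{m\ge2}(2A^{-250})^m\le8A^{-500}$.
- A lone hole with $|\gamma|>500$ contributes at most $A^{50-250}\|w\|_k\le A^{-500}$.
- A lone small hole cancels against its ghost, up to the difference between two products of boundedly many factors $a^0$ and $a'$. This gains a factor $e^{O(N^3)}\eta_k$, so the total is at most $A^{-500}$.

Thus $\|w'\|_{k+1}\le10A^{-500}\le A^{-450}=A_{k+1}^{-300}$. ∎

The weights of tiles and small holes involve only bounded regions at each step. They are therefore independent of $T$ once $T$ is large.

## 6. The Free Energy

Place an arbitrary tile of $\tau_0$ on each site of the torus. Give a tile of spin $s$ the weight $e^{hs}$, and each mismatched edge the weight $\zeta$. Let $Z_T(\zeta,h)$ be the partition function. For $\zeta>0$ and real $h$, let $p(\zeta,h)$ be the pressure. It is even in $h$ by (T2).

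Removing all tiles that border a mismatched edge puts $Z_T$ in the form (3) at level 0. A hole with $n$ sites contains at least $n/2$ mismatches. Counting connected sets gives

$$\|w\|_0\le\sum_{n\ge1}\big(C|\tau_0|A_0|\zeta|^{1/2}\big)^n\le A_0^{-300}$$

for all complex $h$ and all $|\zeta|\le\zeta_0$, where $\zeta_0>0$ is an explicit rational. We keep $\zeta$ in this disc. Let $a^{(k)}_\pm$ be the tile weights after $k$ steps. They satisfy $a_-^{(k)}(\zeta,h)=a_+^{(k)}(\zeta,-h)$.

**Weak fields.** We claim that for complex $|h|\le1/\Lambda_k$,

$$a^{(k)}_\pm=e^{g_k\pm h_k},\qquad h_k=\Lambda_kh\,\rho_k,\qquad|\rho_k-1|\le9\sum_{j<k}\eta_j<0.01,$$

where $g_k$ and $\rho_k$ are analytic in $(\zeta,h)$ and even in $h$.

This holds for $k=0$. Suppose it holds up to $k$. Then $|h_k|\le1.01$, so $|a_++a_-|>b/3$ and Lemma 6 applies. On the smaller disc $|h|\le1/\Lambda_{k+1}$, the moduli of $a^0_\pm$ differ by a factor less than 8. Taking logarithms in (4) gives

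$$\begin{aligned}h_{k+1}&=\lambda_kh_k+\delta_k,\\ g_{k+1}&=N_k^2g_k+\ln\kappa_k+(N_k^2-\lambda_k)\ln(2\cosh h_k)+\delta'_k.\end{aligned}\tag{6}$$

Here $\delta_k$ is odd in $h$, $\delta_k'$ is even, and both are bounded by $9\eta_k$. Schwarz's lemma gives $|\delta_k|\le9\eta_k\Lambda_{k+1}|h|$. So $|\rho_{k+1}-\rho_k|\le9\eta_k$, which proves the claim.

By Schwarz's lemma again, the even functions $\delta'_k$ and $\rho_{k+1}-\rho_k$ differ from their values at $h=0$ by $O(\eta_k\Lambda_{k+1}^2|h|^2)$. Since $\sum\eta_k\Lambda_{k+1}^2<\infty$, the analytic function $\rho(\zeta)=\lim\rho_k(\zeta,0)$ satisfies

$$\rho_k(\zeta,h)=\rho(\zeta)+O(|h|^2+\eta_k).\tag{7}$$

**Strong fields.** Let $0<h\le1$, and let $K$ be the last index with $\Lambda_Kh\le1$. Then $\mathrm{Re}(\lambda_Kh_K)\ge0.99$, so $|a^0_-/a^0_+|<1/4$ at step $K$. By Lemma 6 and induction, the ratio $z_k=a_-^{(k)}/a_+^{(k)}$ satisfies $|z_k|<1/2$ for all $k>K$. So the iteration continues forever, and for $k>K$,

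$$\ln a_+^{(k+1)}=N_k^2\ln a_+^{(k)}+\ln\kappa_k+(N_k^2-\lambda_k)\ln(1+z_k)+O(\eta_k).\tag{8}$$

By (6) and (8), for each $0\le h\le1$ the limit

$$f(\zeta,h)=\lim_kL_k^{-2}\ln a_+^{(k)}(\zeta,h)$$

exists uniformly in $\zeta$. It is analytic in $\zeta$, and real for real $\zeta$. For $h>0$ it is jointly analytic in $(\zeta,h)$, because the finitely many strict inequalities leading to $|z_{K+1}|<1/2$ persist in a complex neighborhood.

The renormalized hole weights need not be positive, so we must still exclude cancellations in (3).

**Lemma 7.** *For $0<\zeta<\zeta_0$ and $0\le h\le1$, we have $p(\zeta,h)=f(\zeta,h)$.*

*Proof.* Fix $h$. Take absolute values in (3) at level $k$, and sum separately over packings and over sets of holes. This gives

$$T^{-2}\ln|Z_T|\le L_k^{-2}\ln\max|a_\pm^{(k)}|+L_k^{-2}\ln(1+L_k^2|\tau_k|)+A_k^{-300}.$$

Let $T\to\infty$ through the values $L_j$, and then let $k\to\infty$. The analytic function $F_T=Z_Te^{-T^2f}$ thus satisfies $|F_T|\le e^{o(T^2)}$, uniformly for $|\zeta|\le\zeta_0$. In particular $p\le f$.

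Suppose $p<f$ somewhere. Finite-volume pressures converge locally uniformly on the positive axis. So there are $\delta>0$ and a closed interval $I\subset(0,\zeta_0)$ on which $|F_T|\le e^{-\delta T^2}$ for large $T$. Let $\omega$ be the harmonic measure of $I$ in the disc slit along $I$. The maximum principle for the subharmonic function $\ln|F_T|$ gives

$$T^{-2}\ln|F_T(\zeta)|\le-\delta\,\omega(\zeta)+o(1).$$

Since $\omega$ is continuous and positive at 0, we obtain $\limsup_{\zeta\downarrow0}p(\zeta,h)<f(0,h)$.

At $\zeta=0$, however, there are no holes and (4) is exact. By (T1) and (T2), the perfect $\tau_0$-tilings of an $L_k\times L_k$ square have total weight at least $a_+^{(k)}(0,h)$. Computing the pressure with free boundary conditions gives $p(\zeta,h)\ge f(0,h)$ for every $\zeta>0$. This is a contradiction. ∎

## 7. Critical Behavior

We now convert the field into a temperature. Fix positive integers $B$ and $J$ with $2^{-J}<\zeta_0/2$, and define a planar model as follows:

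- The states are the tiles of $\tau_0$, with each tile of spin $-1$ present in $4^B$ copies.
- A state of spin $s$ has on-site energy $-Bs$.
- A mismatched edge has energy $J$.

At $\beta=\ln2+\epsilon$, the copies of a tile have total weight $2^Be^{B\epsilon s}$. For small $|\epsilon|$, Lemma 7 gives

$$P(\beta)=B\ln2+f(e^{-\beta J},B|\epsilon|).\tag{9}$$

So $P$ is analytic in a punctured neighborhood of $\beta_c$. Put

$$\rho=\rho(2^{-J}),\qquad u_0=-\frac{d}{d\beta}f(e^{-\beta J},0)\Big|_{\beta_c},\qquad S(\epsilon)=P(\beta_c+\epsilon)-P(\beta_c)+u_0\epsilon .$$

We have $|\rho-1|\le0.01$. Both $\rho$ and $u_0$ are computable, uniformly in the data of the construction. Indeed, the $a^{(k)}_\pm$ are computable polynomials, the limits in section 6 have explicit rates on the complex disc, and Cauchy's formula gives the derivative.

**Proposition 8.** *Let $\epsilon_K=1/(B\Lambda_K)$ and $e_K=(N_{K-1}/\lambda_{K-1})^2$. As $K\to\infty$,*

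$$\frac{S(\pm\epsilon_K)}{\epsilon_K}=B\,m_K\Big[q_K\,\rho+(1-q_K)\ln\cosh\rho+O(e_K)\Big].\tag{10}$$

*Proof.* Put $h=1/\Lambda_K$. We collect the contribution of each renormalization step to $L_K^2[f(\zeta,h)-f(\zeta,0)]$.

By (6), a step $k<K$ contributes

$$O\big(L_K^2L_k^{-2}\Lambda_k^2h^2\big)=O\Big(\prod_{j=k}^{K-1}(N_j/\lambda_j)^2\Big).$$

Condition (2) implies $\lambda_j\ge2N_j$, so these terms sum to $O(e_K)$. The case $k=0$ also shows that $L_K^2h^2=O(e_K)$.

By (4), step $K$ contributes $q_Kh_K+(1-q_K)\ln\cosh h_K+O(\eta_K)$. By (7), $h_K=\rho(\zeta)+O(h^2+\eta_K)$.

In the later steps the terms $\ln\kappa_k$ cancel, and (6) and (8) leave a total of $O(N_K^{-2})=O(e_K)$.

Now insert this into (9). Replacing $\rho(e^{-\beta J})$ by $\rho$ costs $O(h)$, which is $O(N_{K-1}^{-2})=O(e_K)$. Linearizing $f(e^{-\beta J},0)$ costs $O(L_K^2h^2)=O(e_K)$. Finally, $L_K^{-2}/\epsilon_K=Bm_K$. ∎

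Let $m_\infty=\lim m_k$. If $m_\infty>0$, then $q_k\to1$ and $e_k\to0$. In all cases, (10) therefore yields

$$u(\beta_c\pm)=u_0\mp B\rho\,m_\infty.\tag{11}$$

If $m_\infty=0$, then $S$ is convex with minimum $S(0)=0$. Hence $S(\pm\epsilon)/\epsilon$ increases with $\epsilon$, and

$$\frac{S(\pm\epsilon)}\epsilon\le|u(\beta_c\pm\epsilon)-u(\beta_c)|\le\frac{S(\pm2\epsilon)}\epsilon.\tag{12}$$

**Proof of Theorem 3(a).** Put $y=2/(2-\alpha)\in(1,2)$. Slow down a computable approximation of $y$ to obtain rationals $y_k\to y$ that are computable in time polynomial in $k$ and stay in a compact subinterval of $(1,2)$. Take

$$l_k=2^{\lfloor y_k\log_2n_k\rfloor}.$$

Then (2) holds for large $n_0$, and $\lambda_k=N_k^{y+o(1)}$. So $q_k$ and $e_k$ tend to zero, and (10) gives

$$S(\pm\epsilon_K)\asymp L_K^{-2}=\epsilon_K^{\,2/y+o(1)}.$$

Since $\ln\epsilon_{K+1}/\ln\epsilon_K\to1$, monotonicity extends this estimate to all small $\epsilon$. Now apply (12). The converse was proved in section 3. ∎

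The remaining cases require $m_k$ to vary slowly.

**Lemma 9.** *Let $\xi_k$ be nonincreasing rationals, computable in time polynomial in $k$. Suppose $\xi_0=1$ and $\xi_{k+1}\ge c\,\xi_k$ for a given rational $c>0$. Then one can effectively choose the input $l_k$ so that $m_k/\xi_k\to1/2$ and $q_k\ge c/4$.*

*Proof.* Put $\mu_k=\xi_k(k+2)/(2k+2)$, so that

$$3c/4\le\mu_{k+1}/\mu_k\le1-(k+2)^{-2}.$$

Define $l_k=\lceil n_k^2\mu_{k+1}/m_k\rceil$ recursively. This takes polynomial time. Since $q_k=l_k/n_k^2$, we have $0\le m_{k+1}-\mu_{k+1}\le m_k/n_k^2$. For large $n_0$, induction gives $\mu_k\le m_k\le2\mu_k$, and then $m_k/\mu_k\to1$. It follows that

$$c/4\le q_k\le1-(k+2)^{-2}+n_k^{-2}.$$

As $n_k$ grows exponentially, this implies (2) for large $n_0$. ∎

**Proof of Theorem 3(b).** Apply Lemma 9 to $\xi_k=2^{-\log^*k}$, with $\xi_0=1$. Then $e_K\to0$, and (10) gives $S(\pm\epsilon_K)/\epsilon_K\asymp2^{-\log^*K}$. Since $2^K\le1/\epsilon_K\le2^{O(K^2)}$, we have

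$$\log^*K=\mathrm{slog}_2(1/\epsilon)+O(1)\qquad\text{for }\epsilon_{K+1}\le\epsilon\le\epsilon_K.$$

Monotonicity and (12) finish the proof. ∎

## 8. The Chaitin Point

Formula (11) contains the thermal corrections $\rho$ and $u_0$. To obtain a prescribed value exactly, we let the model compute its own corrections.

Fix $B$ and a rational $c\in(0,1)$. For a program $e$ that enumerates rationals, let $\xi_k$ be the minimum of 1 and the numbers enumerated in $k$ steps, raised to $c$ if it is smaller. Lemma 9 and section 7 turn $e$ effectively into a planar model. Its constants $\rho(e)$ and $u_0(e)$ are computable uniformly in $e$, however $e$ behaves. If $e$ enumerates exactly the rationals above some $\xi\in[c,1]$, then (11) becomes

$$u(\beta_c\pm)=u_0(e)\mp\tfrac12B\rho(e)\,\xi.\tag{13}$$

**Proof of Theorem 2.** The implication $2\Rightarrow1$ is immediate, and $1\Rightarrow3$ was shown in section 3. Let $\ell>0$ be upper semicomputable. Choose $B\ge2\ell$ and $c\le\ell/(2B)$. The number

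$$\xi(e)=\frac{\ell}{B\rho(e)}$$

lies in $[c,1]$ and is upper semicomputable, uniformly in $e$. By Kleene's recursion theorem, some program $e$ enumerates exactly the rationals above $\xi(e)$. By (13), its model has latent heat $\ell$. ∎

**Proof of Theorem 1.** Take $B=8$ and $c=1/8$. From $e$, compute an integer $C(e)$ with $2\le u_0(e)+C(e)\le3.9$, and add it to every on-site energy. This adds $C(e)$ to $u$. The number

$$\xi(e)=\frac{u_0(e)+C(e)-\Omega}{4\rho(e)}$$

lies in $[c,1]$. It is uniformly upper semicomputable, because $\Omega$ can be computably approximated from below. Choose $e$ by the recursion theorem as before. By (13), the latent heat is positive and $u(\beta_c+)=\Omega$. The singularity then follows from (1). ∎

## 9. Outlook

Both singularities described in [1], that of the universal machine and that of the counting machine, occur in two-dimensional statistical mechanics with nearest-neighbor interactions. The first is the strongest that locality and computable couplings allow at a computable temperature. Thus the singularity alone does not rule out a local world-sheet description of the Chaitin point. By Theorem 3, however, locality does not guarantee tractable critical behavior either: an isolated continuous transition can have an uncomputable exponent.

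The string theory conjecture of [1] remains open. Our models reproduce the singularity of $Z_U$, but we have not matched their correlations with those of the bit string ensemble. It would also be interesting to know how few spin states suffice, and whether reflection positivity forces latent heats and critical exponents to be computable.

## Appendix A: Construction of the Tiles

We prove Proposition 5. A block consists of $n\times n$ *cells*, each with $4R\times4R$ sites. The core consists of the first $l$ cells, row by row, among the $(n-2)^2$ cells that do not touch the boundary. It is connected. Every site carries its address. Every core site also carries a *core bit* $s=\pm1$, which must agree between adjacent core sites.

### A1. The Computation

We first treat cells as single tiles and use the layout of [14, section 2]. Each cell side carries a symbol from a fixed finite alphabet. On each side of the block, $O(\log n)$ designated cell sides carry input symbols, and the others are blank. Wires lead the inputs to the bottom row of a square zone whose side is proportional to $n$. A further wire brings the core bit from the first core cell.

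The zone holds the space-time diagram of a fixed deterministic universal machine. A program and its parameters are prescribed in the bottom row, and the machine must accept within the zone. Given the inputs and the core bit, there is exactly one filling if it accepts and none otherwise. The rule at a cell is determined by its address and, at the first core cell, by $s$.

To obtain the symmetry, we use two layers of this layout. Input symbols are pairs of bits, and a local rule requires the input pairs of the second layer to be those of the first, reversed. The first layer receives $s$ and the second $-s$. Both run the same test:

> The first bits spell four colors which, with the spin received, form a tile of $\tau_{k+1}$, and the second bits spell the flips of these colors.

Identify the symbols of one layer with elements of a vector space $E$ over $\mathbb F_2$. The four sides of a cell then carry a vector $x\in V=(E\oplus E)^4$. The cell's rule has the form $\chi(x)=0$, with $\chi:V\to\mathbb F_2$. Exchanging the layers is a linear involution, and it preserves the rules when $s$ is reversed.

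### A2. Masking

The symbols of A1 are not written on the sites. Instead, each side symbol is split into three *shares*, so that $x=x_1+x_2+x_3$.

Through every cell run three vertical and three horizontal lines of sites. The lines of *index* $i\in\{1,2,3\}$ lie at offset $iR$. Between the central squares $[R,3R]^2$ of adjacent cells, a line of index $i$ carries only the $i$-th share of their common side. Within a central square, both lines of index $i$ carry all of $x_i$. The two copies must agree where they cross, and must agree with the four incoming shares.

The lines in the central square also carry *tables*, which are functions $V\to\mathbb F_2$. Horizontal line $j$ enters its crossing with vertical line $i$ carrying $F_{i-1,j}$, and leaves carrying $F_{i,j}$. Vertical line $i$ enters this crossing carrying $H_{i,j-1}$, and leaves carrying $H_{i,j}$. The rule at the crossing is

$$F_{i,j}=F_{i-1,j}(\,\cdot+x_i)+H_{i,j-1}+H_{i,j}.\tag{14}$$

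At the outer crossings we impose

$$F_{0,1}=\chi,\qquad F_{0,2}=F_{0,3}=0,\qquad H_{i,0}=H_{i,3}=0,\qquad F_{3,j}(0)=0 .$$

All these are on-site or nearest-neighbor rules. Apart from the address, they use an alphabet of fixed size.

Summing (14) over $j$ gives

$$\sum_jF_{i,j}=\chi(\,\cdot+x_1+\dots+x_i).\tag{15}$$

Given the incoming tables, the choices of $(H_{i,1},H_{i,2})$ correspond bijectively to the triples $(F_{i,j})_j$ satisfying (15). So the rules have a solution exactly when $\chi(x)=0$. The number of solutions is then independent of $\chi$ and of the shares.

### A3. Windows and Self-Reference

Let $r=1000$. A tile of $\tau_k$ consists of a $(2r+1)\times(2r+1)$ *window* of site data that obeys the above rules, together with a spin. Its colors are its four overlaps with neighboring windows, and its address is that of its center. The spin equals the core bit if the center lies in the core, and is free otherwise. Thus $|\tau_k|=O(N^2)$. The window centered at a block corner meets no line and no core site, so $\tau_k$ is nonempty.

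The flip reverses spins and core bits, exchanges the two layers in every share, and composes every table with this exchange. It preserves the rules.

The definition of $\tau_k$ refers to a test for $\tau_{k+1}$, and we close this recursion as in [14]. For any program $\pi$, let $\tau_k(\pi)$ be the tile set whose zones run $\pi$ with parameters $(\pi,n_0,k+1)$. There is a single program $\pi^*$ which, given $(\pi,n_0,k)$, performs the test of A1 for the tile set $\tau_k(\pi)$. It computes $l_k$ and checks boundedly many local rules at given addresses. It does not run $\pi$. Its running time is therefore polynomial in $|\pi|+\log n_k$.

Take $\tau_k=\tau_k(\pi^*)$. Since $n_{k+1}\le2n_k$, the computation fits into the zone for every $k$ once $n_0$ exceeds an effective bound.

### A4. Verification

**(T1).** The colors along a block side contain only addresses and the shares that cross that side, because $r<R-1$. Hence every simulated color has $M=|E\oplus E|^{2n}$ encodings. A tile of $\tau_{k+1}$ determines all the symbols of A1. By A2, the numbers of choices for the interior shares and for the tables are constants. This defines $M'$, and gives $\kappa\le e^{O(N^2)}$.

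**(T2).** Exchanging the layers reverses the input pairs. It therefore replaces each simulated color by its flip, while the core bit changes sign.

**(T3).** Consider a site within distance $r$ of $Q$. The tiles outside $Q$ whose windows contain it occupy a square of side $2r+1$ with a smaller rectangle removed. This set is nonempty and connected, so these tiles agree on the data at the site. Every local rule involving such sites is checked in the window of some tile outside $Q$. The data therefore define valid windows on $Q$, and no other choice matches.

**(T4).** The colors on $\partial Q$ are determined by a rectangle of site data with sides at most $502+2r<R$. This rectangle meets at most one vertical and one horizontal line. So there is an index $\iota$ whose lines it misses.

Fix the simulated tiling, and with it all the symbols of A1. In a uniformly chosen coloring, the shares of index different from $\iota$ are independent and uniform. By the bijection following (15), so are the tables $F_{i,j}$ with $i\ge1$ and $j\ne\iota$, subject only to $F_{3,j}(0)=0$. They are also independent of the shares.

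For $i\ne\iota$, the three tables $F_{i,j}+F_{i-1,j}(\cdot+x_i)$ sum to zero. By (14), the two with $j\ne\iota$ therefore determine $H_{i,1}$ and $H_{i,2}$. So all line data in the rectangle are functions of these uniform variables and of the rules $\chi$ of the cells that it meets.

Those rules, and any core bits in the rectangle, depend on the simulated tiling only if the rectangle meets a core. In that case $Q$ lies in the corresponding block, and they depend only on its spin. ∎
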